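# Optimal promotion schedules and budgets on general networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal promotions in the stochastic Bass model on networks, when advertising and word-of-mouth spending raise the external and internal influence rates by a square-root law. Fibich and Golan computed such promotions on several symmetric networks. They asked which of their features hold on all networks, and how the network decides the division of spending.

Without discounting, we characterize the possible schedules. On every finite network, advertising is nonincreasing and the two normalized influence rates move along a circle. Conversely, every schedule with these two properties is a limit of globally optimal promotions, for suitable directed heterogeneous networks and unit incomes. With discounting, advertising can increase, even on the infinite line, and word-of-mouth spending can have any number of peaks.

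For identical consumers on an undirected graph, we show that volume growth governs the division of spending. We vary the strength of peer effects at a fixed optimal profit, and follow the ratio of the word-of-mouth budget to the advertising budget, both adjusted for the promotion-free rates. On every connected graph with $M$ nodes, the integral of this ratio over the logarithm of the strength is exactly $\ln M$. On an infinite vertex-transitive graph of polynomial growth, the ratio converges to the growth dimension as peer effects become strong, whatever the degree. For faster growth it is unbounded.

## 1. Introduction

In the Bass model [1], consumers adopt a new product under the external influence of mass media and the internal influence of earlier adopters. A firm can pay to strengthen either one, at spending rates $s_p(t)$ (advertising) and $s_q(t)$ (word-of-mouth promotion). It has to decide when to spend, and how to divide the money.

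Fibich and Golan [12] gave the first analytical treatment of this problem for the exact stochastic dynamics on a network. Their optimality system consists of $2^M-1$ boundary-value problems, which they reduced and solved on complete networks and on the infinite line. From these cases they drew up a list of characteristics of optimal promotions, and left two problems open:

1. Do these characteristics hold on all networks?
2. How does the structure of a general network determine the relative sizes of $s_p$ and $s_q$?

We address both problems for the square-root response used in [12], with promotions that are fixed in advance and common to all consumers. We make no mean-field or closure approximation.

### 1.1 Literature review

For the compartmental Bass model, Horsky and Simon [15] found that optimal advertising decreases with time. Dockner and Jørgensen [7] showed that a promotion that mainly affects internal influence can increase. Optimal campaigns on networks have been characterized for deterministic dynamics, such as mean-field [6] and linear opinion models [9]. For the stochastic Bass model, bounds valid on all networks are known in the absence of a control [13]. The closest work is [12], and we know of no later result on its two problems.

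Several of our tools are classical. The backward construction in Section 3 is the duality of Harris [14], which also underlies the live-edge and reverse-reachability methods of influence maximization [4, 16]. The description of lattice diffusion by growing clusters, and its link to the Kolmogorov–Johnson–Mehl–Avrami model, appear in [10, 11]. The principle that optimal budgets are proportional to elasticities is due to Dorfman and Steiner [8]. Our converse theorem is in the spirit of the indeterminacy theorem of Boldrin and Montrucchio [3]. The geometric input in Section 6 comes from Benjamini and Tessera [2] and Breuillard [5].

### 1.2 Methodological contributions

We replace the master equations by one random nondecreasing function, the *growth profile* of the network. We show that global optimizers are stable under convergence of profiles, and that every profile can be approximated by finite networks. Statements about all networks thus become statements about all profiles. This matters because the profit need not be concave, so first-order conditions alone cannot show that a given schedule is optimal.

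### 1.3 Characteristics of optimal promotions

Characteristics 1, 2 and 5 of [12] describe the time course of $s_p$, $s_q$ and $s_p+s_q$. We obtain the following picture.

1. *Without discounting, on every finite network, $s_p$ is nonincreasing, $s_q$ starts from zero and is nondecreasing, and their sum is first nonincreasing and then nondecreasing.* The two controls are linked by a conservation law whose form does not involve the network (Theorem 1).
2. *Without discounting, there is no other restriction, up to arbitrarily small errors* (Theorem 2).
3. *With discounting, all three characteristics can fail* (Theorem 3). Weaker laws survive (Theorem 1).

We do not characterize all discounted schedules, and we do not treat Characteristics 6–8 of [12].

### 1.4 Effect of network structure

Characteristic 4 of [12] associates low degree with advertising and high degree with word of mouth. For identical consumers on an undirected graph, we find that the relevant quantity is the growth of the number of consumers within distance $r$. In an integrated sense, the ratio of the adjusted budgets is the logarithmic derivative of this volume, at a distance proportional to the strength of peer effects (Theorem 4). This requires no symmetry and no limit in the size of the graph.

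On vertex-transitive graphs of polynomial growth, the ratio itself converges to the growth dimension as peer effects become strong (Theorem 5). The limit is $1$ on the line and $2$ on the square lattice. Every positive integer occurs for some graph of degree three, and the value $1$ occurs for graphs of arbitrarily high degree. This is consistent with the computations in [12], which were made at moderate peer effects, but it shows that degree does not determine the division of spending.

### 1.5 Paper organization

Section 2 presents the model and Section 3 introduces growth profiles. Section 4 treats schedules on general networks. Sections 5 and 6 treat budgets on general and on vertex-transitive graphs. The longer proofs are in the appendices.

## 2. Model formulation

A finite *network* consists of $M$ nodes with susceptibilities $a_j\ge0$ and edge weights $w_{k\to j}\ge0$. Let $X_j(t)\in\{0,1\}$ indicate that $j$ has adopted by time $t$. Initially there are no adopters, adoption is permanent, and a nonadopter $j$ adopts at the rate

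$$
a_j\,p(t)+q(t)\sum_k w_{k\to j}X_k(t),\qquad p=p_0+b_p\sqrt{s_p},\quad q=q_0+b_q\sqrt{s_q}.
$$

Let $f(t):=\frac1M\sum_j\mathbb E X_j(t)$. We also consider infinite vertex-transitive networks of finite degree, where $f(t):=\mathbb EX_o(t)$ for a fixed node $o$.

The profit of the promotion $\mathbf s=(s_p,s_q)$ is $\int_0^Te^{-\theta t}(\gamma f'-s_p-s_q)\,dt$. After integration by parts, it reads

$$
\Pi[\mathbf s]=\gamma\int f\,d\nu-\mathcal C,\qquad \mathcal C:=\int_0^Te^{-\theta t}(s_p+s_q)\,dt. \tag{1}
$$

Here $\nu$ is the law of $\min\{\xi,T\}$, where $\xi$ is exponential with rate $\theta$, and $\xi=\infty$ if $\theta=0$. We call $\gamma\int f\,d\nu$ the *revenue*.

The *market parameters* are $p_0,q_0,\theta\ge0$, $b_p,b_q,\gamma>0$, and $0<T\le\infty$, with $\theta>0$ if $T=\infty$. A promotion is any nonnegative measurable pair of finite cost, and *optimal* always means globally optimal. Promotions that agree almost everywhere are identified. Their convergence refers to the norm $\int_0^Te^{-\theta t}(|s_p|+|s_q|)\,dt$. We write

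$$
u:=\sqrt{s_p},\qquad v:=\sqrt{s_q},\qquad P(t):=\int_0^tp,\qquad Q(t):=\int_0^tq .
$$

## 3. Growth profiles

Let $A_j(y)$, $y\ge0$, be the set-valued Markov chain that starts from $\{j\}$ and, in state $A$, adds each $k\notin A$ at the rate $\sum_{m\in A}w_{k\to m}$. Equivalently, give each edge an independent exponential length whose rate is its weight. Then $A_j(y)$ is the set of nodes with a path of length at most $y$ to $j$. The *growth profile* of the network is

$$
N(y):=\sum_{k\in A_j(y)}a_k ,
$$

where $j$ is chosen uniformly. In the infinite case we take $j=o$, and $A_o(y)$ is finite by comparison with a Yule process.

**Lemma 1.** *For every network and promotion,*

$$
f(t)=1-\mathbb E\,e^{-\Lambda(t)},\qquad \Lambda(t):=\int_0^tp(r)\,N\big(Q(t)-Q(r)\big)\,dr. \tag{2}
$$

*Proof.* Place independent Poisson marks of intensity $a_kp(r)$ at each node $k$, and Poisson arrows of intensity $w_{k\to m}q(r)$ on each edge. A node adopts at its first mark or at its first arrow from an adopter, whichever comes first. This constructs the process.

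Let $\tilde A(r)$ consist of $j$ and the nodes linked to $j$ by a time-ordered chain of arrows in $(r,t]$. Then $X_j(t)=0$ exactly when no node of $\tilde A(r)$ has a mark at time $r$, for any $r\le t$. Given the arrows, this has probability $\exp\big(-\int_0^tp(r)\sum_{k\in\tilde A(r)}a_k\,dr\big)$. Finally, the process $\tilde A(r)$ has the law of $A_j(Q(t)-Q(r))$. ∎

Let $\mathcal H$ be the set of nondecreasing right-continuous functions $[0,\infty)\to[0,\infty]$, with convergence at every positive continuity point of the limit. By Helly's theorem, $\mathcal H$ is compact and metrizable. We call any random element $N$ of $\mathcal H$ a *profile*. Its profit is defined by (1) and (2), with the convention that $\Lambda(t)=\infty$ if $N(Q(t))=\infty$.

The quantity $\Lambda(t)$ is nondecreasing in $t$, $p$, $q$ and $N$. Raising arbitrary rates $p,q\ge0$ to $\max\{p,p_0\}$ and $\max\{q,q_0\}$ therefore cannot lower the revenue. Hence *the optimal profit is also the maximum over all nonnegative rates*, if they are charged

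$$
\mathcal C(p,q):=\int_0^Te^{-\theta t}\left[\Big(\frac{(p-p_0)^+}{b_p}\Big)^2+\Big(\frac{(q-q_0)^+}{b_q}\Big)^2\right]dt. \tag{3}
$$

**Lemma 2.** *Every profile has an optimal promotion. If $N_n\to N$ in law, then the optimal profits converge, and every sequence of optimal promotions for $N_n$ has a subsequence that converges to an optimal promotion for $N$. This remains true if the $n$th problem uses a parameter $q_{0,n}\to q_0$.*

*Proof.* See Appendix A. ∎

**Lemma 3.** *Every profile is a limit in law of growth profiles of finite networks.*

*Proof.* First fix $\phi\in\mathcal H$. Take the directed path $n^2\to\cdots\to1\to0$, and $n^3$ leaves that each receive one edge from node $0$. Give every edge the weight $n$. Set $a=0$ on the leaves, and let $a_0+\dots+a_i=\min\{\phi(i/n),n\}$ on the path.

Seen from a leaf, the profile is $\min\{\phi((J(ny)-1)/n),n\}$ whenever $1\le J(ny)\le n^2+1$, where $J$ is a unit Poisson process. By the law of large numbers, this converges to $\phi$ in $\mathcal H$. The fraction of leaves tends to one.

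Disjoint unions of such networks approximate the uniform law on any finite list $\phi_1,\dots,\phi_m$. These laws are dense among all laws on $\mathcal H$. ∎

**Lemma 4.** *If $N$ is finite-valued, then every optimal promotion satisfies, for almost every $t$,*

$$
u(t)=\frac{\gamma b_p}{2}\,e^{\theta t}\int_{[t,T]}\mathbb E\Big[N\big(Q(\tau)-Q(t)\big)\,e^{-\Lambda(\tau)}\Big]\,\nu(d\tau). \tag{4}
$$

*Proof.* Denote the right-hand side by $U(t)\in[0,\infty]$. For fixed $v$, $\Lambda$ is affine in $u$.

Replace $u$ by $u+\delta h$, where $h\ge0$ is bounded with compact support, and let $\delta\downarrow0$. Optimality and monotone convergence give $\int e^{-\theta t}(U-u)h\,dt\le0$. Thus $0\le U\le u$.

Now replace $u$ by $(1-\delta)u$. For $\delta\le\frac12$, the difference quotients of $e^{-\Lambda}$ are bounded by $\Lambda e^{-\Lambda/2}\le1$. Dominated convergence gives $\int e^{-\theta t}(U-u)u\,dt\ge0$. Hence $U=u$. ∎

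## 4. Optimal schedules on general networks

**Theorem 1.** *On any finite network, every optimal promotion is continuous and has the following properties.*

1. *The function $e^{-2\theta t}s_p(t)$ is nonincreasing. If $s_q$ is nonincreasing on $[t_1,T)$, then so is $s_p$.*
2. *We have $s_q(0)=0$. If all $a_j>0$, then*
$$
s_q(t)\le\frac{b_q^2}{b_p^2}\,\bar f(t)^2\,s_p(t),\qquad \bar f(t):=\max_j\frac1{a_j}\sum_kw_{k\to j}\,\mathbb EX_k(t). \tag{5}
$$
3. *If $\theta=0$, then $s_p$ is nonincreasing, $s_q$ is nondecreasing, and*
$$
\Big(\frac{p_0}{b_p}+\sqrt{s_p(t)}\Big)^2+\Big(\frac{q_0}{b_q}+\sqrt{s_q(t)}\Big)^2\ \text{ is constant in } t. \tag{6}
$$
*Moreover, for some $t^*\in[0,T]$, the sum $s_p+s_q$ is nonincreasing on $[0,t^*]$ and nondecreasing on $[t^*,T]$.*

*Proof.* See Appendix B. ∎

The proof of part 1 also applies when only advertising is available, so that $q\equiv q_0$. For the square-root response, the decreasing-advertising rule of [15] therefore holds on every finite network and at every discount rate.

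On a vertex-transitive network with $a_j=\sum_kw_{k\to j}=1$, we have $\bar f=f$. It was shown in [12] that (5) is then an equality for the infinite complete network. Thus, at a given adoption level, the compartmental model gives the largest possible value of $s_q/s_p$ among these networks.

### 4.1 The converse

Let $\mathcal S^*$ be the set of promotions that satisfy (6) and have a nonincreasing $s_p$.

**Theorem 2.** *Let $\theta=0$, and fix $T<\infty$, $p_0$, $q_0$, $b_p$ and $b_q$. For every $\mathbf s^*\in\mathcal S^*$ and $\delta>0$, there are a finite network and a unit income $\gamma$ for which every optimal promotion is within $\delta$ of $\mathbf s^*$. Consequently, $\mathcal S^*$ is the closure of the set of optimal promotions, taken over all finite networks and all $\gamma$.*

*Proof.* See Appendix C. ∎

The networks used here are directed and heterogeneous. The condition $s_q(0)=0$ does not appear in $\mathcal S^*$ because it is lost in the closure: $s_q$ can leave zero arbitrarily fast.

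### 4.2 The role of discounting

We say that $h$ has *$m$ peaks* if there are $t_0<\dots<t_{2m}$ such that $h(t_{2i-1})>\max\{h(t_{2i-2}),h(t_{2i})\}$ for $i=1,\dots,m$.

**Theorem 3.** *Let $\theta>0$.*

1. *Fix $T$, $p_0$, $b_p$, $b_q$, and a sufficiently large $\gamma$. Consider the infinite line with $a_j=1/L$, $w_{j\pm1\to j}=L/2$ and $q_0=L^{-1/2}$. For all large $L$, no optimal promotion has a nonincreasing $s_p$.*
2. *Fix any market parameters with $T=\infty$ and $q_0>0$. For every $m$, there is a finite network on which $s_q$ and $s_p+s_q$ have $m$ peaks for every optimal promotion.*

*Proof.* See Appendix D. ∎

In the first example, word of mouth is weak at launch. A consumer who is won then generates few sales for a while, so it pays to postpone some advertising. In the second example, the product reaches several communities one after another, and spending builds up before each arrival.

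## 5. Optimal budgets on general graphs

Let $\Gamma$ be a connected undirected graph with degrees $1\le d_j\le d$, which is either finite, or infinite and vertex-transitive. We consider identical consumers:

$$
a_j=\varepsilon,\qquad w_{k\to j}=\frac{L}{d_j}\,\mathbb 1_{k\sim j}.
$$

Thus $\varepsilon$ and $L$ measure the strengths of external and internal influence. The growth profile is $\varepsilon N_\Gamma(Ly)$, where $N_\Gamma$ is the profile for $\varepsilon=L=1$.

Define the *adjusted budgets*

$$
B_p:=\int_0^Te^{-\theta t}\Big(s_p+\frac{p_0}{b_p}\sqrt{s_p}\Big)dt,\qquad 
B_q:=\int_0^Te^{-\theta t}\Big(s_q+\frac{q_0}{b_q}\sqrt{s_q}\Big)dt .
$$

If $p_0=q_0=0$, these are the discounted expenditures. In the basic computations of [12], $p_0/b_p=q_0/b_q=1$, so both controls receive the same adjustment.

We compare markets that are equally profitable. Fix $\bar\Pi\in(0,\gamma)$, and let $\varepsilon(L)$ be the value of $\varepsilon$ at which the optimal profit is $\bar\Pi$. Choose any optimal promotion at $(\varepsilon(L),L)$, and set

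$$
\mathcal R(L):=B_q/B_p .
$$

Let $\mathrm{vol}_j(r)$ be the number of nodes within graph distance $r$ of $j$. Given $\eta\in(0,1)$, let $V_-(r)$ be the largest integer such that $\mathrm{vol}_j(r)\ge V_-(r)$ for at least a fraction $1-\eta$ of the nodes. Let $V_+(r)$ be the smallest integer such that $\mathrm{vol}_j(r)\le V_+(r)$ for at least this fraction. On a vertex-transitive graph, $V_\pm=\mathrm{vol}_o$.

**Theorem 4.** *For all market parameters and all $\bar\Pi\in(0,\gamma)$, the value $\varepsilon(L)>0$ exists and is unique for each $L\ge0$, and $B_p>0$. Moreover:*

1. *For almost every $L$, $\ \mathcal R(L)=-\dfrac{d\ln\varepsilon(L)}{d\ln L}$.*
2. *If $\Gamma$ has $M<\infty$ nodes, then*
$$
\int_0^\infty\mathcal R(L)\,\frac{dL}{L}=\ln M. \tag{7}
$$
3. *There are $\eta,C>0$ that depend only on the market parameters and $\bar\Pi$, and $c>0$ that also depends on $d$, such that for all $L>0$,*
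$$
\ln V_-(cL)-C\ \le\ \int_0^L\mathcal R(\ell)\,\frac{d\ell}{\ell}\ \le\ \ln V_+(CL+C)+C. \tag{8}
$$

*Proof.* See Appendix E. ∎

By (7), no connected graph has a larger ratio than another of the same size for all $L$. This includes the comparison of the complete graph with the circle. The structure only decides at which strengths the total $\ln M$ is accumulated, and (8) locates these strengths.

For example, suppose that most balls have volume of order $r^D$ for $1\le r\le r_0$, where $D$ need not be an integer. Then the integral in (8) equals $D\ln L+O(1)$ for $L$ between $1$ and a constant multiple of $r_0$. Up to a bounded error in the integral, the ratio averages to $D$ on a logarithmic scale, regardless of clustering. On a regular tree of degree at least three, the integral instead grows linearly in $L$.

## 6. Optimal promotions on vertex-transitive graphs

Let $\Gamma$ now be infinite and vertex-transitive. It has *polynomial growth* if $\mathrm{vol}_o(r)=O(r^k)$ for some $k$. The next lemma combines known results.

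**Lemma 5** ([2, 5]). *If $\Gamma$ has polynomial growth, there are an integer $D\ge1$ and constants $c_\Gamma,c'_\Gamma>0$ such that $\mathrm{vol}_o(r)/r^D\to c_\Gamma'$ and, almost surely, $N_\Gamma(x)/x^D\to c_\Gamma$.*

*Proof.* See Appendix F. ∎

We call $D$ the *growth dimension* of $\Gamma$.

**Theorem 5.** *Let $\Gamma$ be infinite, connected, vertex-transitive and of finite degree. Fix any market parameters and $\bar\Pi\in(0,\gamma)$.*

1. *If $\Gamma$ has polynomial growth of dimension $D$, then*
$$
\lim_{L\to\infty}\mathcal R(L)=D .
$$
*Every sequence of optimal promotions at $(\varepsilon(L),L)$ with $L\to\infty$ has a subsequence that converges to an optimal promotion for the profile $\kappa y^D$. The constant $\kappa$ depends on $\Gamma$ only through $D$.*
2. *Otherwise, $\limsup_{L\to\infty}\mathcal R(L)=\infty$.*

*Proof.* See Appendix G. ∎

The Cartesian product of $\mathbb Z$ with a complete graph has arbitrarily high degree, but $D=1$. For $D\ge2$, replace each node of $\mathbb Z^D$ by a cycle of length $2D$ whose nodes carry the edges in the directions $e_1,\dots,e_D,-e_1,\dots,-e_D$, in this order. The result is vertex-transitive, with degree three and dimension $D$. Together with the ladder and the 3-regular tree, this shows that every case of Theorem 5 occurs in degree three.

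In the simplest setting, the entire limiting schedule is explicit. Define $\psi_D:[0,1]\to[0,1]$ by

$$
\int_{\psi_D(x)}^1\frac{dy}{\sqrt{1-y^{2D}}}=x\int_0^1\frac{dy}{\sqrt{1-y^{2D}}}.
$$

Thus $\psi_1(x)=\cos(\pi x/2)$, and $\psi_2$ is a rescaled lemniscate cosine.

**Corollary 1.** *Assume the conditions of Theorem 5(1), and let $\theta=p_0=q_0=0$. As $L\to\infty$, the optimal promotions converge to*

$$
s_p(t)=S\,\psi_D(t/T)^{2D},\qquad s_q(t)=S\big(1-\psi_D(t/T)^{2D}\big).
$$

*Here $S=\frac{\gamma(D+1)}{2T}x_De^{-x_D}$, where $x_D$ is the unique positive root of $\big(1+\frac{D+1}2x\big)e^{-x}=1-\bar\Pi/\gamma$.*

*Proof.* See Appendix H. ∎

## Appendix A. Proof of Lemma 2

By Skorokhod's theorem, we may assume that $N_n\to N$ almost surely. The cost is the squared norm of $(u,v)$ in $L^2(e^{-\theta t}dt)$, and this measure is finite on $[0,T]$.

**Upper bound.** Let $(u_n,v_n)$ converge weakly to $(u,v)$. Then $Q_n\to Q$ uniformly on bounded intervals. We claim that $\limsup\Lambda_n(t)\le\Lambda(t)$.

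We may assume that $N(Q(t))<\infty$. By right-continuity, $N(Q(t)+3\delta)<\infty$ for small $\delta>0$. Choose finitely many continuity points of $N$ in $(0,Q(t)+3\delta]$, so that each interval $[y+\delta,y+3\delta]$ with $0\le y\le Q(t)$ contains one. For large $n$, monotonicity gives $N_n(y+\delta)\le N(y+3\delta)+\delta$ for all such $y$. Hence, for large $n$, we have $N_n(Q_n(t))<\infty$ and

$$
\Lambda_n(t)\le\int_0^tp_n(r)\Big(N\big(Q(t)-Q(r)+3\delta\big)+\delta\Big)dr .
$$

The factor multiplying $p_n$ is a fixed bounded function. Letting $n\to\infty$ and then $\delta\downarrow0$ proves the claim. By Fatou's lemma, the upper limit of the revenues is at most the revenue of $(u,v)$. The cost is weakly lower semicontinuous, so

$$
\limsup\Pi_n[\mathbf s_n]\le\Pi[\mathbf s]. \tag{9}
$$

The zero promotion has nonnegative profit, so we may restrict to costs at most $\gamma$. Applying (9) with $N_n=N$ to a weakly convergent maximizing sequence proves existence.

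**Lower bound.** Given $(u,v)$ and $\delta>0$, use $(u+\delta,v+\delta)$ in the $n$th problem. For $0\le r<t$,

$$
Q_n(t)-Q_n(r)\to Q(t)-Q(r)+b_q\delta(t-r)>Q(t)-Q(r).
$$

Therefore $\liminf N_n(Q_n(t)-Q_n(r))\ge N(Q(t)-Q(r))$. If $N(Q(t))<\infty$, Fatou's lemma gives $\liminf\Lambda_n(t)\ge\Lambda(t)$. If $N(Q(t))=\infty$, the displayed limit exceeds $Q(t)$ for all small $r$. Since the external rate is at least $b_p\delta$, we then have $\Lambda_n(t)\to\infty$.

As $\nu(\{0\})=0$, the lower limit of the revenues is at least the revenue of $(u,v)$. Letting $\delta\downarrow0$ gives $\liminf\max\Pi_n\ge\max\Pi$.

**Conclusion.** A sequence of optimizers has a weakly convergent subsequence. By the two bounds, its limit is optimal and the optimal profits converge. The upper bound on the revenues then shows that the upper limit of the costs is at most the cost of the limit. Hence $(u_n,v_n)$ converges strongly in $L^2(e^{-\theta t}dt)$, and so the promotions converge. ∎

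## Appendix B. Proof of Theorem 1

**Continuity and part 2.** Identify the state with the set $x$ of adopters. Under the optimal rates, let

$$
W(t,x):=\frac\gamma M\int_{[t,T]}\mathbb E\big[\,|X(\tau)|\ \big|\ X(t)=x\big]\,\nu(d\tau),\qquad \Delta_j(t,x):=W(t,x\cup\{j\})-W(t,x).
$$

The generator of this finite Markov chain is linear in $(p,q)$. By Duhamel's formula, the derivative of the revenue in a bounded, compactly supported direction $(\delta p,\delta q)$ is $\int(G_p\,\delta p+G_q\,\delta q)\,dt$, where

$$
G_p(t)=\sum_ja_j\,\mathbb E\,\Delta_j(t,X(t)),\qquad G_q(t)=\sum_{j,k}w_{k\to j}\,\mathbb E\big[X_k(t)\,\Delta_j(t,X(t))\big].
$$

In the construction of Lemma 1, the process started from $x$ at time $t$ satisfies $X(\tau)=K_0\cup\bigcup_{k\in x}K_k$. Here $K_k$ is the set reached from $k$, and $K_0$ is the set reached from marks after time $t$. These sets do not depend on $x$. It follows that $\Delta_j(t,x)$ is nonnegative and nonincreasing in $x$.

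Since $G_p,G_q\ge0$, the first-order conditions read

$$
u=\tfrac12b_pe^{\theta t}G_p,\qquad v=\tfrac12b_qe^{\theta t}G_q,
$$

also where $u$ or $v$ vanishes. The right-hand sides are continuous, and $G_q(0)=0$.

The set $X(t)$ is a nondecreasing function of the Poisson marks and arrows. The Harris–FKG inequality [17, Chapter 20] states that bounded nondecreasing functions of a Poisson process have nonnegative covariance. Hence $\mathbb E[X_k\Delta_j]\le\mathbb EX_k\cdot\mathbb E\Delta_j$. This gives $G_q\le\bar fG_p$, which is (5).

**Part 1.** The integral in (4) is nonincreasing in $t$, which proves the first claim. With $\tau_t:=\min\{t+\xi,T\}$ and $\xi$ independent of $N$, formula (4) becomes

$$
u(t)=\frac{\gamma b_p}2\,\mathbb E\Big[N\Big(\int_0^\xi q(t+r)\mathbb 1_{t+r<T}\,dr\Big)\,e^{-\Lambda(\tau_t)}\Big].
$$

If $q$ is nonincreasing on $[t_1,T)$, then both factors are nonincreasing in $t$ on that interval.

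**Part 3.** The following proof of (6) applies to every finite-valued profile. Let

$$
\mathbf z:=(p/b_p,\ q/b_q),\qquad \mathbf z_0:=(p_0/b_p,\ q_0/b_q).
$$

When $\theta=0$, the revenue depends only on $\Lambda(T)=\int_0^TN(Q(T)-Q)\,dP$. This is a line integral along the curve $\int_0^t\mathbf z$, so it is invariant under monotone reparametrization. The cost is

$$
\int_0^T|\mathbf z-\mathbf z_0|^2dt=\int_0^T|\mathbf z|^2dt-2\mathbf z_0\cdot\int_0^T\mathbf z\,dt+T|\mathbf z_0|^2 .
$$

Traverse the same curve over $[0,T]$ at constant speed. The last two terms do not change. By the Cauchy–Schwarz inequality, the first term strictly decreases unless $|\mathbf z|$ was already constant. The cost (3) of the new rates is at most the displayed expression. Optimality therefore implies that $|\mathbf z|$ is a constant $R$, which is (6).

By part 1, $s_p$ is nonincreasing, and so by (6), $s_q$ is nondecreasing. If $\mathbf z_0=0$, then $s_p+s_q=R^2$. Otherwise, let $\varphi(t),\varphi_0\in[0,\pi/2]$ be the polar angles of $\mathbf z(t)$ and $\mathbf z_0$. Then $\varphi$ is nondecreasing and

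$$
s_p+s_q=R^2+|\mathbf z_0|^2-2R|\mathbf z_0|\cos(\varphi-\varphi_0),
$$

which gives the last claim. ∎

## Appendix C. Proof of Theorem 2

The set $\mathcal S^*$ is closed, and by Theorem 1 it contains all optimal promotions. By Lemmas 2 and 3, it suffices to show that each $\mathbf s^*$ in a dense subset of $\mathcal S^*$ is the *unique* optimal promotion for some profile and some $\gamma$.

**A dense subset.** In the notation of Appendix B, write $\mathbf z^*=R(\cos\varphi,\sin\varphi)$ with $\varphi$ nondecreasing. Increase $R$ slightly. The angles for which both components of $\mathbf z^*-\mathbf z_0$ are positive then form a nonempty open interval, whose closure contains the range of $\varphi$. Approximate $\varphi$ in $L^1$ by a nondecreasing $C^1$ function with values in this interval. We may thus assume that $u^*$ and $v^*$ are positive and $C^1$ on $[0,T]$.

**Completing the square.** For any promotion, let $Y(t):=Q(T)-Q(t)$. For $\mathbf s^*$, the function $Y^*$ decreases from $y^*:=Q^*(T)$ to $0$, with derivative bounded away from zero. Define $\bar u$ and $\bar v$ on $[0,y^*]$ by

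$$
\bar u(Y^*(t))=u^*(t),\qquad \bar v(Y^*(t))=v^*(t),
$$

and extend them as constants for $y\ge y^*$. Both are positive and Lipschitz, $\bar u$ is nondecreasing, and $|\mathbf z_0+(\bar u,\bar v)|\equiv R$. By the last identity, every promotion satisfies

$$
u^2+v^2=(u-\bar u(Y))^2+(v-\bar v(Y))^2+\frac{2}{b_p}\,p\,\bar u(Y)+\frac2{b_q}\,q\,\bar v(Y)-\big(R^2-|\mathbf z_0|^2\big).
$$

Let $\mathcal E$ be the integral over $[0,T]$ of the two squares on the right, and put

$$
N^A:=\frac{2\bar u}{b_p},\qquad \Lambda^A:=\int_0^Tp\,N^A(Y)\,dt,\qquad g(y):=\frac2{b_q}\int_0^y\bar v .
$$

Since $Y'=-q$, integration gives

$$
\mathcal C=\mathcal E+\Lambda^A+g(Q(T))-T\big(R^2-|\mathbf z_0|^2\big). \tag{10}
$$

**The profile.** Let $\Lambda^*$ be the value of $\Lambda^A$ at $\mathbf s^*$, and set $\gamma:=e^{\Lambda^*}+g(y^*)$. Let $Z$ have the distribution function $g(y)/g(y^*)$ on $[0,y^*]$. With probability $e^{\Lambda^*}/\gamma$, let $N=N^A$. Otherwise, let $N=0$ on $[0,Z)$ and $N=\infty$ on $[Z,\infty)$.

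Using $e^{-x}\ge1-x$, the revenue satisfies

$$
e^{\Lambda^*}\big(1-e^{-\Lambda^A}\big)+\min\{g(Q(T)),g(y^*)\}\ \le\ e^{\Lambda^*}-1-\Lambda^*+\Lambda^A+g(Q(T)).
$$

At $\mathbf s^*$, equality holds and $\mathcal E=0$. Subtracting (10), we obtain for every promotion

$$
\Pi[\mathbf s]\le\Pi[\mathbf s^*]-\mathcal E .
$$

Thus $\mathbf s^*$ is optimal, and every optimizer has $\mathcal E=0$. Such an optimizer satisfies $-Y'=q_0+b_q\bar v(Y)$ and $Y(T)=0$. Since $\bar v$ is Lipschitz, $Y=Y^*$, and hence $(u,v)=(u^*,v^*)$. ∎

## Appendix D. Proof of Theorem 3

**Part 1.** The profile of the line is $(1+J(Ly))/L$, where $J$ is a unit Poisson process. It converges to $N(y)=y$. Promotions with nonincreasing $s_p$ form a closed set. By Lemma 2, it is therefore enough to prove the claim for $N(y)=y$ and $q_0=0$.

Choose $\gamma$ so large that the optimal profit of this problem is positive, and take any optimizer. By (4),

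$$
u(t)=e^{\theta t}F(Q(t)),\qquad F(y):=\frac{\gamma b_p}2\int\big(Q(\tau)-y\big)^+e^{-\Lambda(\tau)}\,\nu(d\tau).
$$

The function $F$ is finite because $\int Q\,d\nu=\int_0^Te^{-\theta t}q\,dt<\infty$. It is Lipschitz, and $F(0)>0$ because the revenue is positive.

For this profile, $\Lambda(\tau)=\int_0^\tau qP\,dt$ is also affine in $v$. The proof of Lemma 4 thus gives

$$
v(t)=\frac{\gamma b_q}2e^{\theta t}P(t)\int_{[t,T]}e^{-\Lambda}\,d\nu\le\frac{\gamma b_q}2P(t).
$$

Since $q_0=0$, it follows that $Q(t)=o(t)$ as $t\downarrow0$. Hence the continuous function $u$ satisfies $u(t)=F(0)(1+\theta t)+o(t)$, and it is not nonincreasing.

**Part 2.** Let $Z$ be uniform on $\{1,\dots,m\}$, and let $N=0$ on $[0,Z)$ and $N=\infty$ on $[Z,\infty)$. Since $q_0>0$, there are unique times $\tau_i$ with $Q(\tau_i)=i$, and the revenue is $\frac\gamma m\sum_{i=1}^me^{-\theta\tau_i}$.

Any optimizer has $u\equiv0$, and $v=0$ after $\tau_m$. On $I_i:=(\tau_{i-1},\tau_i)$, it minimizes $\int e^{-\theta t}v^2$ for the given value of $\int v$. Hence $v=c_ie^{\theta t}$ on $I_i$, with $c_i\ge0$. Put $c_{m+1}:=0$.

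Suppose that $c_i\le c_{i+1}$ for some $i\le m$. Add $\delta/|I_i|$ to $v$ on $I_i$. If $c_{i+1}>0$, also subtract $\delta/|I_{i+1}|$ on $I_{i+1}$. The cost changes by $2(c_i-c_{i+1})\delta+O(\delta^2)\le O(\delta^2)$. The function $Q$ does not decrease anywhere, and since $q$ is bounded, $\tau_i$ decreases by at least a positive multiple of $\delta$. This contradicts optimality.

Thus $c_1>\dots>c_m>0$. So $s_q$ increases strictly on each $I_i$ and jumps down at each $\tau_i$. It has $m$ peaks, and the points $t_0,\dots,t_{2m}$ can be chosen in any set of full measure.

Approximate $N$ by finite networks, using Lemma 3. By Lemma 2, any sequence of their optimizers has a subsequence that converges almost everywhere to a promotion of the above form. Along it, $s_q$ and $s_p+s_q$ eventually have $m$ peaks. Hence only finitely many of these networks can have an optimizer that lacks this property. ∎

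## Appendix E. Proof of Theorem 4

Let $\Phi(\varepsilon,L)$ be the optimal profit. It is nondecreasing in $L$. By Lemma 2, it is continuous on $(0,\infty)\times[0,\infty)$, and it tends to $0$ as $\varepsilon\to0$ and to $\gamma$ as $\varepsilon\to\infty$.

Since $\varepsilon\le N<\infty$, formula (4) gives $u>0$ for every optimizer. Hence $B_p>0$, and $0<\Lambda(t)<\infty$ for $t>0$. The same promotion therefore earns strictly more when $\varepsilon$ is increased, so $\Phi$ is strictly increasing in $\varepsilon$. Consequently, $\varepsilon(L)$ is uniquely defined, continuous and nonincreasing. The value $\varepsilon(0)$ does not depend on $\Gamma$.

**Part 1.** On $|h|\le1$, the derivative of $h\mapsto((e^hp-p_0)^+)^2$ is Lipschitz with constant $O(p^2)$. Hence, uniformly over promotions of cost at most $\gamma$,

$$
\mathcal C(e^hp,e^kq)=\mathcal C(p,q)+2hB_p+2kB_q+O(h^2+k^2),\qquad |h|,|k|\le1. \tag{11}
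$$

Let $\alpha(b):=-\ln\varepsilon(e^b)$, and let $(p,q)$ be optimal at $L=e^b$. Given $\Delta b$, put $\Delta\alpha:=\alpha(b+\Delta b)-\alpha(b)$. By (2), the rates $(e^{\Delta\alpha}p,e^{-\Delta b}q)$ produce the same revenue at the new point of the curve as $(p,q)$ do at the old one. The optimal profit is $\bar\Pi$ at both points, so the new rates cannot be cheaper. By (11),

$$
0\le B_p\,\Delta\alpha-B_q\,\Delta b+O\big(\Delta\alpha^2+\Delta b^2\big). \tag{12}
$$

The budget $B_q$ is bounded, because the cost is at most $\gamma$. By Lemma 2, $B_p$ is bounded away from zero when $b$ lies in a compact interval. On such an interval, $\Delta\alpha\to0$ uniformly as $\Delta b\to0$. For small $\Delta b<0$ we have $\Delta\alpha\le0$, and (12) gives $|\Delta\alpha|=O(|\Delta b|)$. Thus $\alpha$ is locally Lipschitz.

Where $\alpha$ is differentiable, (12) with both signs of $\Delta b$ gives $\alpha'=B_q/B_p$ for every optimizer. This proves part 1. Integrating, and using continuity at $L=0$,

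$$
\int_0^L\mathcal R(\ell)\,\frac{d\ell}\ell=\ln\frac{\varepsilon(0)}{\varepsilon(L)}. \tag{13}
$$

**Part 2.** Let $\varepsilon_\infty:=\lim_{L\to\infty}\varepsilon(L)$. Since $\Gamma$ is connected, $\varepsilon(L)N_\Gamma(L\,\cdot)$ converges to the constant profile $M\varepsilon_\infty$. By Lemma 2, the optimal profit of this profile is $\bar\Pi$. The only constant profile with this property is $\varepsilon(0)$. Hence $\varepsilon(0)=M\varepsilon_\infty$, and (13) gives (7).

**Part 3.** We first compare graph balls with the sets $A_j(x)$ for $L=1$. Let $r\ge1$ be an integer. Each edge length has mean at most $d$, so the length $\sigma$ of a path with at most $r$ edges satisfies $\mathbb Ee^{\sigma/(2d)}\le2^r$. Since $\mathrm{vol}_j(r)\le(d+1)^r$,

$$
\mathbb P\big(|A_j(x)|<\mathrm{vol}_j(r)\big)\le(2d+2)^re^{-x/(2d)}. \tag{14}
$$

A self-avoiding path with $r$ edges has length at most $x$ with probability at most $x^r/r!$ times the product of its weights. The weights into each node sum to one, so these products sum to at most one over the paths that end at $j$. Thus

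$$
\mathbb P\big(A_j(x)\text{ contains a node at distance}\ge r\big)\le\frac{x^r}{r!}\le2^{-r},\qquad r\ge6x. \tag{15}
$$

Choose $\eta>0$ so that $\gamma((1-\eta)^4-\eta)>\bar\Pi\ge4\eta\gamma$.

*Lower bound.* Choose $t_1\in(0,T/2)$ with $\nu([2t_1,T])\ge1-\eta$. Choose $\delta>0$ so that the promotion $u=v=\delta$ costs at most $\eta\gamma$. Under this promotion,

$$
\Lambda(t)\ge b_p\delta t_1\,\varepsilon\,N_\Gamma(b_q\delta t_1L),\qquad t\ge2t_1 .
$$

Let $c:=b_q\delta t_1\big/\big(2d\ln((2d+2)/\eta)\big)$. By (14) with $r=\lfloor cL\rfloor$, we have $N_\Gamma(b_q\delta t_1L)\ge V_-(cL)$ with probability at least $(1-\eta)^2$. If $\lfloor cL\rfloor=0$, this is trivial.

If $b_p\delta t_1\varepsilon V_-(cL)\ge\ln(1/\eta)$, the profit of this promotion is at least $\gamma((1-\eta)^4-\eta)>\bar\Pi$. Hence $\varepsilon(L)V_-(cL)\le\ln(1/\eta)/(b_p\delta t_1)$.

*Upper bound.* Choose a finite $t_2\le T$ with $\nu([0,t_2])\ge1-\eta$. An optimizer costs at most $\gamma$, so $P(t_2),Q(t_2)\le K$, where $K$ depends only on the market parameters and $\eta$. Let $C\ge\max\{6K,\,1+\log_2(1/\eta)\}$. By (15), $N_\Gamma(KL)\le V_+(CL+C)$ with probability at least $1-2\eta$. Therefore

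$$
\bar\Pi\le\gamma\big(\eta+f(t_2)\big)\le\gamma\big(3\eta+K\varepsilon(L)V_+(CL+C)\big),
$$

and so $\varepsilon(L)V_+(CL+C)\ge\eta/K$.

Substituting the two bounds in (13), and enlarging $C$, gives (8). ∎

## Appendix F. Proof of Lemma 5

Give the undirected edges independent exponential lengths whose mean is the degree. Let $\rho$ be the resulting shortest-path metric, and let $\bar\rho:=\mathbb E\rho$. The process $A_o(x)$ can be realized as the $\rho$-ball of radius $x$ about $o$. By (15), $\bar\rho$ is at least $1/12$ of the graph distance. It is also at most $d$ times that distance.

A pseudodistance is *asymptotically geodesic* if for every $\delta>0$ there is an $s$ such that any two points are joined by a chain with steps at most $s$ and total length at most $1+\delta$ times their distance. We use two published results.

* **Benjamini and Tessera** [2]. Consider a graph whose balls obey a uniform polynomial volume bound. Let the edge lengths be i.i.d. with an exponential moment, and let $\bar\rho$ be bounded below by a multiple of the graph distance. Then $\bar\rho$ is asymptotically geodesic (Lemma 3.3 and the proof of Theorem 1.9 there). Almost surely, for every $\delta>0$ and all large $x$, the $\rho$-ball of radius $x$ about $o$ lies between the $\bar\rho$-balls of radii $(1\pm\delta)x$ (Corollary 2.3 there).
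* **Breuillard** [5, Corollary 1.6]. Let $G$ be a compactly generated locally compact group of polynomial growth. There is an integer $D$ with the following property. For every left-invariant, locally bounded, proper, asymptotically geodesic pseudodistance on $G$, the Haar measure of the ball of radius $x$, divided by $x^D$, has a positive finite limit.

Let $G$ be the automorphism group of $\Gamma$, with the topology of pointwise convergence. Normalize its left Haar measure so that the compact open stabilizer of $o$ has measure one. Then $\{g:go\in A\}$ has measure $|A|$.

The compact symmetric set $\{g:\mathrm{dist}(o,go)\le1\}$ generates $G$, and its $r$th power has measure $\mathrm{vol}_o(r)$. So $G$ has polynomial growth. Both $\mathrm{dist}(go,ho)$ and $\bar\rho(go,ho)$ satisfy Breuillard's hypotheses. Hence the sizes of graph balls and of $\bar\rho$-balls are asymptotic to positive multiples of $x^D$. The inclusion of balls transfers this to $N_\Gamma$. Finally, $D\ge1$ because $\Gamma$ is infinite. ∎

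## Appendix G. Proof of Theorem 5

**Part 1.** By (8), (13) and Lemma 5, $\varepsilon(L)L^D$ stays between two positive constants for large $L$. Every sequence $L\to\infty$ therefore has a subsequence along which $c_\Gamma\varepsilon(L)L^D\to\kappa\in(0,\infty)$. By Lemma 5, the profiles converge along it to $\kappa y^D$.

By Lemma 2, the optimal profit for $\kappa y^D$ is $\bar\Pi$. This determines $\kappa$, because a promotion with positive revenue earns strictly more when $\kappa$ is increased.

Along a further subsequence, the optimal promotions converge to an optimizer for $\kappa y^D$, and the adjusted budgets converge as well. The revenue of this optimizer is positive, so $\nu(\{Q>\delta\})>0$ for some $\delta>0$. By (4), $u(t)>0$ as long as $Q(t)<\delta$. Thus the limit has $B_p>0$.

For the profile $\kappa y^D$, the substitution $(p,q)\mapsto(e^{-Dh}p,e^hq)$ leaves $\Lambda(t)$ unchanged for every $t$. Hence $\mathcal C(e^{-Dh}p,e^hq)$ is minimal at $h=0$, and (11) gives $B_q=DB_p$. Since the original sequence was arbitrary, $\mathcal R(L)\to D$.

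**Part 2.** If $\mathcal R(L)\le K$ for all large $L$, then (8) gives $\ln\mathrm{vol}_o(cL)\le K\ln L+O(1)$. So $\Gamma$ has polynomial growth. ∎

## Appendix H. Proof of Corollary 1

By Theorem 5, it suffices to show that every optimizer for $\kappa y^D$ has the stated form. Let $Y(t):=\int_t^Tq$, so that $x:=\Lambda(T)=\kappa\int_0^TpY^Ddt$. The profit is positive, so $x>0$ and $Y(0)>0$. With $\mu:=\gamma\kappa e^{-x}/2$, the first-order conditions are

$$
u(t)=\mu b_pY(t)^D,\qquad v(t)=\mu b_qD\int_0^tpY^{D-1}dr .
$$

Thus $v(0)=0$, and $v>0$ on $(0,T]$. By the conservation law of Appendix B, $u^2+v^2\equiv S:=u(0)^2$.

The function $\psi:=Y/Y(0)$ decreases strictly from $1$ to $0$, and

$$
s_p=S\psi^{2D},\qquad s_q=S(1-\psi^{2D}),\qquad -\psi'=\frac{b_q\sqrt S}{Y(0)}\sqrt{1-\psi^{2D}} .
$$

Separating variables gives $\psi(t)=\psi_D(t/T)$.

Multiplying $(u,v)$ by $e^h$ multiplies $x$ by $e^{(D+1)h}$ and the cost $TS$ by $e^{2h}$. Optimality at $h=0$ gives $TS=\frac{D+1}2\gamma xe^{-x}$. Therefore

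$$
\frac{\bar\Pi}\gamma=1-\Big(1+\frac{D+1}2x\Big)e^{-x}.
$$

The function $(1+\frac{D+1}2x)e^{-x}$ starts at $1$, possibly increases, and then decreases strictly to $0$. It takes the value $1-\bar\Pi/\gamma$ exactly once, so $x=x_D$. ∎
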